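# INTERSECTION, CONCATENATION AND KLEENE PLUS ON TWO LETTERS: A LANGUAGE CLASS WITH MIND CHANGE COMPLEXITY Γ₀

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the class of regular languages obtained from the letters of a finite alphabet by arbitrarily many applications of intersection, concatenation and Kleene plus. We show that, if there are at least two letters, its ordinal mind change complexity is exactly the Feferman–Schütte ordinal $\Gamma_0$, both from positive data and from complete data. The class is also refutably inferable from complete data.

The upper bound for positive data remains valid when shuffle is allowed, and when the letters are replaced by finitely many recursive languages without the empty string. As a consequence of the lower bound, the ascending chain condition for the class over two letters is true but not provable in $\mathrm{ATR}_0$.

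## 1. Introduction

In identification in the limit, due to Gold [8], a machine reads examples of an unknown language and may revise its hypothesis finitely often. Freivalds&Smith [6] measured these revisions by an ordinal counter which must decrease at every mind change. The least ordinal from which a successful machine can start is the *mind change complexity* of the class.

Finite elasticity ([22], [15]) is a sufficient condition for inferability from positive data, and it is preserved by many operations on languages ([22], [14]). Sato [17] studied it together with M-finite thickness and introduced the classes $\mathcal L(n,O)$, obtained from a class $\mathcal L$ by at most $n$ operations from a set $O\subseteq\{\cup,\cap,\cdot,\Diamond,{}^+,{}^*\}$, where $\Diamond$ is shuffle. If $\mathcal L$ is an indexed family of recursive languages with finite elasticity, then $\mathcal L(n,O)$ is inferable from positive data for every fixed $n$ ([17], Corollary 3.10).

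We ask what it costs to remove the bound $n$. Start from the letters of an alphabet $\Sigma$ containing $a$ and $b$. Union, concatenation and plus give every nonempty finite subset of $\Sigma^+$ and also $\Sigma^+$ itself, so inference from positive data becomes impossible. Concatenation and star have the same effect, because they give the ascending chain $(a^*(ab)^*\cdots(ab^k)^*)^*$ together with its union $(ab^*)^*$. We therefore consider the class $\mathcal U_\Sigma$ generated by intersection, concatenation and plus.

Our main result is that, for $|\Sigma|\ge2$, the mind change complexity of $\mathcal U_\Sigma$ is exactly $\Gamma_0$, and that neither negative examples nor shuffle change this value (Theorem 4.5). If any one of the three operations is omitted, the bound $\omega$ suffices (Theorem 4.6). It also follows that the theory $\mathrm{ATR}_0$ cannot prove that $\mathcal U_\Sigma$ has no infinite strictly ascending chain (Theorem 4.7).

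Ambainis et al. [3] showed that an indexed family with finite elasticity and M-finite thickness has some ordinal mind change bound. Classes with large bounds can be made from ordinal notations, but the values known for classes defined without reference to ordinals are much smaller than $\Gamma_0$. The largest we know of are those of de Brecht&Yamamoto [4] for unbounded unions of restricted pattern languages, which lie between $\omega^\omega$ and $\omega^{\omega^\omega}$. Kanazawa [11] proved that products of unboundedly many languages without the empty string preserve finite elasticity. Akama [2] assigned an ordinal to each class with finite elasticity, proved that monotone continuous operations preserve finite elasticity, and asked how much they increase the ordinal. Those results do not treat arbitrary nesting of the operations.

Our methods owe much to the theory of well-quasi-orders. The upper bound adapts the induction of de Jongh&Parikh [10] and Schmidt [18] to language classes. The lower bound uses a transfinite iteration of the finite powerset. The width of one powerset step is studied by Abriola et al. [1], and $\omega$ steps give essentially the hereditarily finite sets used by Freund [7]. Ordinal invariants of related orders on trees and sequences are computed in [5], [20] and [21]. We prove the estimate that we need, without claiming priority for it. The main new step is to realize these orders by regular languages, without union, in such a way that each chain of languages supplies the indices for a much longer one.

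In §2, we bound the elasticity of the generated classes and construct least languages. In §3, we construct long chains in $\mathcal U_\Sigma$. In §4, we apply these results to inference machines.

## 2. Language Classes Generated without Union

In this section, we first attach ordinals to classes with finite elasticity and bound them for classes generated by $\cap,\cdot,\Diamond$ and ${}^+$. Next, we investigate M-finite thickness of these classes.

Let $\Sigma$ be a finite alphabet. **Throughout, strings are nonempty and languages are subsets of $\Sigma^+$.** We write $L^{\le n}$ for the set of strings in $L$ of length at most $n$.

DEFINITION 2.1. For a class $\mathcal L$ and $O\subseteq\{\cap,\cdot,\Diamond,{}^+\}$, let $\mathcal L(\infty,O)$ be the least class which includes $\mathcal L$ and is closed under the operations in $O$. If $\mathcal L=\{\{a\}\mid a\in\Sigma\}$ and $O=\{\cap,\cdot,{}^+\}$, this class is denoted by $\mathcal U_\Sigma$.

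Note that $\mathcal U_\Sigma$ contains all singletons and the empty language.

We write $\oplus$ for the natural sum of ordinals. The Veblen functions are defined as usual: $\varphi_0(\beta)=\omega^\beta$, and for $\alpha>0$, $\varphi_\alpha$ enumerates the common fixed points of all $\varphi_{\alpha'}$ with $\alpha'<\alpha$. The values of $\varphi_1$ are the *$\varepsilon$-numbers*. The ordinal $\Gamma_0$ is the least nonzero ordinal closed under $(\alpha,\beta)\mapsto\varphi_\alpha(\beta)$. It is an $\varepsilon$-number, and it is the supremum of the sequence
$$\gamma_0=1,\qquad\gamma_{n+1}=\varphi_{\gamma_n}(0).\tag{1}$$

### 2.1. Ordinal Measures of Finite Elasticity

Recall that $\mathcal L$ has *finite elasticity* if there are no strings $w_0,w_1,\dots$ and languages $L_1,L_2,\dots$ in $\mathcal L$ with $\{w_0,\dots,w_{n-1}\}\subseteq L_n$ and $w_n\notin L_n$ for all $n\ge1$. Such a class has no infinite strictly ascending chain.

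For a finite set $F$ of strings, possibly empty, put
$$\mathcal L[F]=\{L\in\mathcal L\mid L\cap F\ne\emptyset\},\qquad\mathcal L[w]=\mathcal L[\{w\}].$$

DEFINITION 2.2. For a class $\mathcal L$, let
$$e(\mathcal L)=\sup\{e(\mathcal L[w])+1\mid\mathcal L[w]\ne\mathcal L\},\qquad s(\mathcal L)=\sup\{s(\mathcal L[F])+1\mid\mathcal L[F]\ne\mathcal L\},$$
where $w$ ranges over strings and $F$ over finite sets. If the recursion is not well-founded, the value is $\infty$, which is greater than every ordinal.

Thus $e(\mathcal L)<\infty$ if and only if $\mathcal L$ has finite elasticity. Both measures are monotone in $\mathcal L$, and $e(\mathcal L)\le s(\mathcal L)$. They are finite for a finite class, and $s(\mathcal L)=0$ only for the empty class. The measure $e$ is a variant of Akama's order type [2], and $s$ is analogous to the stature of a Noetherian space [9].

We call a binary operation $\Phi$ *local* if, for every $n$,
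$$X^{\le n}\subseteq X'\ \text{ and }\ Y^{\le n}\subseteq Y'\quad\text{imply}\quad\Phi(X,Y)^{\le n}\subseteq\Phi(X',Y').$$
The operations $X\cap Y$, $X\cdot Y$, $X\Diamond Y$, $(X\cap Y)^+$ and the projection to $X$ are local. Put $\Phi(\mathcal A,\mathcal B)=\{\Phi(A,B)\mid A\in\mathcal A,\ B\in\mathcal B\}$.

LEMMA 2.3. *Let $\Phi_1,\dots,\Phi_r$ be local, and let $\mathcal A_i,\mathcal B_i$ have finite elasticity. If $\mathcal L\subseteq\bigcup_{i=1}^r\Phi_i(\mathcal A_i,\mathcal B_i)$, then*
$$s(\mathcal L)\le\bigoplus_{i=1}^r\omega^{e(\mathcal A_i)\oplus e(\mathcal B_i)}.$$

PROOF. We use induction on the right hand side. Assume $\mathcal L[F]\ne\mathcal L$. Then $F$ is disjoint from some member of $\mathcal L$, say $\Phi_1(A,B)$ with $A\in\mathcal A_1$ and $B\in\mathcal B_1$. Let $n$ bound the lengths of the strings in $F$. If $\Phi_1(X,Y)$ meets $F$, then $X^{\le n}\not\subseteq A$ or $Y^{\le n}\not\subseteq B$. Hence, in order to cover $\mathcal L[F]$, we may replace $\Phi_1(\mathcal A_1,\mathcal B_1)$ by the finitely many classes
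$$\Phi_1(\mathcal A_1[u],\mathcal B_1)\quad(u\notin A,\ |u|\le n),\qquad\Phi_1(\mathcal A_1,\mathcal B_1[u])\quad(u\notin B,\ |u|\le n).$$
Each of them contributes a term with a smaller exponent. So the natural sum strictly decreases, and the induction hypothesis applies. □

Let $\mathcal L^\cap$ be the class of finite intersections of members of $\mathcal L$, including the empty intersection $\Sigma^+$. For an $\varepsilon$-number $\gamma$, we call $\mathcal L$ *$\gamma$-small* if $e(\mathcal L)<\gamma$.

LEMMA 2.4. *Let $\gamma$ be an $\varepsilon$-number.*

(i) *If $\mathcal A$ is $\gamma$-small, then $s(\mathcal A)<\gamma$.*

(ii) *If $\mathcal A$ and $\mathcal B$ are $\gamma$-small and $\Phi$ is local, then $\mathcal A\cup\mathcal B$ and $\Phi(\mathcal A,\mathcal B)$ are $\gamma$-small.*

(iii) *$e(\mathcal A^\cap)=e(\mathcal A)$ for every class $\mathcal A$.*

PROOF. The ordinals below $\gamma$ are closed under $\oplus$ and $\beta\mapsto\omega^\beta$, so (i) and (ii) follow from Lemma 2.3. For (iii), note that $\mathcal A^\cap[w]=(\mathcal A[w])^\cap$. In particular, $\mathcal A^\cap[w]\ne\mathcal A^\cap$ implies $\mathcal A[w]\ne\mathcal A$. Induction on $e(\mathcal A)$ gives one inequality, and monotonicity gives the other. □

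### 2.2. An Upper Bound

We call a language $B$ *closed* if $B^+=B$. Let $\mathcal A$ be any class and $\mathcal B$ a class of closed languages. By $K(\mathcal A,\mathcal B)$ we denote the least class which includes $\mathcal B\cup\{\Sigma^+\}$ and is closed under intersection and the operations
$$Y\longmapsto(A\cap Y)^+,\qquad A\in\mathcal A.$$
All its members are closed, and hence $(A\cap Y)^+\subseteq Y$ for every member $Y$. Therefore, if a member contains a string $w$, then so does every member occurring as an intermediate result in its construction.

LEMMA 2.5. *If $\alpha=s(\mathcal A)$ and $\beta=e(\mathcal B)$ are ordinals, then $e(K(\mathcal A,\mathcal B))\le\varphi_\alpha(\beta+1)$.*

PROOF. We use lexicographic induction on $(\alpha,\beta)$. Put $\mathcal K=K(\mathcal A,\mathcal B)$. If $\alpha=0$, then $\mathcal K=\mathcal B^\cap$ and Lemma 2.4 (iii) applies. Let $\alpha>0$ and $\gamma=\varphi_\alpha(\beta+1)$. Then $\gamma$ is an $\varepsilon$-number greater than $\alpha$ and $\beta$, and it is closed under $\varphi_{\alpha'}$ for every $\alpha'<\alpha$. It suffices to show the following.

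CLAIM: If $X\in\mathcal K$ and $w\notin X$, then $\mathcal K[w]$ is $\gamma$-small.

PROOF OF THE CLAIM. We use a second induction, on the construction of $X$, for all $w$ at once. The case $X=\Sigma^+$ does not arise. If $X=X_1\cap X_2$, then $w\notin X_i$ for some $i$.

Let $X\in\mathcal B$. Then $\beta'=e(\mathcal B[w])<\beta$. By the remark before the lemma, $\mathcal K[w]\subseteq K(\mathcal A,\mathcal B[w])$. Hence $e(\mathcal K[w])\le\varphi_\alpha(\beta'+1)<\gamma$.

Let $X=(A\cap Y)^+$. Let $F$ be the set of factors of $w$ outside $A$, and $G$ the set of factors of $w$ outside $Y$. Put
$$\mathcal D=\bigcup_{u\in G}\mathcal K[u],\qquad\mathcal B'=\mathcal B\cup\{(A'\cap Y')^+\mid A'\in\mathcal A,\ Y'\in\mathcal D\}.$$
By the claim for $Y$ and Lemma 2.4 (ii), both classes are $\gamma$-small. We show that
$$\mathcal K[w]\subseteq K(\mathcal A[F],\mathcal B').\tag{2}$$
Argue by induction on the construction of a member containing $w$. The only nontrivial case is $w\in(A'\cap Y')^+$. Write $w$ as a product of strings in $A'\cap Y'$. Since $w\notin X$, one of these strings lies in $F\cup G$. If it lies in $G$, then $Y'\in\mathcal D$, and the member belongs to $\mathcal B'$. If it lies in $F$, then $A'\in\mathcal A[F]$, and the induction applies to $Y'$, which contains $w$. This proves (2).

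Since $A\cap F=\emptyset$, we have $\alpha'=s(\mathcal A[F])<\alpha$. Thus $e(\mathcal K[w])\le\varphi_{\alpha'}(e(\mathcal B')+1)<\gamma$. □

For every class $\mathcal G$ we have
$$\mathcal G(\infty,\{\cap,{}^+\})\cup\{\Sigma^+\}=\{A\cap X\mid A\in\mathcal G^\cap,\ X\in K(\mathcal G^\cap,\emptyset)\}.\tag{3}$$
Indeed, the right hand side is included in the left, includes $\mathcal G\cup\{\Sigma^+\}$, and is closed under both operations.

Now let $\{\cap,{}^+\}\subseteq O\subseteq\{\cap,\cdot,\Diamond,{}^+\}$ and $\mathcal C=\mathcal L(\infty,O)$. Define subclasses of $\mathcal C$ by $\mathcal C_0=\emptyset$ and
$$\mathcal G_n=\mathcal L\cup\{X\circ Y\mid X,Y\in\mathcal C_{n-1},\ \circ\in O\cap\{\cdot,\Diamond\}\},\qquad\mathcal C_n=\mathcal G_n(\infty,\{\cap,{}^+\}).$$
Then
$$L\in\mathcal C\ \text{ and }\ L^{\le n}\ne\emptyset\quad\text{imply}\quad L\in\mathcal C_n.\tag{4}$$
This follows by induction on the construction of $L$. If $L^{\le n}\ne\emptyset$, the arguments of an intersection or a plus contain strings of length at most $n$. The arguments of a concatenation or a shuffle contain strings of length at most $n-1$, because all strings are nonempty.

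THEOREM 2.6. *Let $e(\mathcal L)<\Gamma_0$, $O\subseteq\{\cap,\cdot,\Diamond,{}^+\}$ and $\mathcal C=\mathcal L(\infty,O)$. Then $e(\mathcal C[w])<\Gamma_0$ for every string $w$. Hence $e(\mathcal C)\le\Gamma_0$, and $\mathcal C$ has finite elasticity.*

PROOF. By monotonicity, we may assume that $O$ contains all four operations. Suppose that $\mathcal C_{n-1}$ is $\Gamma_0$-small. By Lemma 2.4, $\mathcal G_n^\cap$ is $\Gamma_0$-small and $\alpha=s(\mathcal G_n^\cap)<\Gamma_0$. Lemma 2.5 gives $e(K(\mathcal G_n^\cap,\emptyset))\le\varphi_\alpha(1)<\Gamma_0$. By (3) and Lemma 2.4 (ii), $\mathcal C_n$ is $\Gamma_0$-small. Thus all $\mathcal C_n$ are $\Gamma_0$-small, and $\mathcal C[w]\subseteq\mathcal C_{|w|}$ by (4). □

### 2.3. M-finite Thickness and Least Languages

Let $T$ be a nonempty finite set of strings. A *basis of $\mathcal G$ at $T$* is a finite, possibly empty, list of members of $\mathcal G$ including $T$, such that every member of $\mathcal G$ including $T$ includes one of them. A class has *M-finite thickness* in the sense of [17] exactly when it has a basis at every such $T$.

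LEMMA 2.7. *Let $\mathcal G$ have M-finite thickness. If some member of $\mathcal G(\infty,\{\cap,{}^+\})$ includes $T$, then there is a least such member. Given a procedure producing bases of $\mathcal G$, one can decide whether it exists and, if so, compute an expression for it.*

PROOF. Put $\mathcal K=K(\mathcal G^\cap,\emptyset)$. For a nonempty finite set $S$, let $A(S)$ be the intersection of a basis of $\mathcal G$ at $S$. It is the least member of $\mathcal G^\cap$ including $S$.

Let $W$ be the set of factors of strings in $T$. Below, $S$ and $S'$ range over nonempty subsets of $W$. Put $S^\circ=S^+\setminus S^+S^+$. This set depends only on $S^+$, and it satisfies $S^\circ\subseteq S$ and $(S^\circ)^+=S^+$. By downward recursion on the finitely many languages $S^+$, define
$$G(S)=A(S^\circ)\cap\bigcap_{S^+\subsetneq S'^+}H(S'),\qquad H(S)=G(S)^+.$$
By induction, $S^\circ\subseteq G(S)$, and so $S\subseteq H(S)\in\mathcal K$. Moreover, $S^+\subseteq S'^+$ implies $H(S)\subseteq H(S')$.

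CLAIM: If $S\subseteq X\in\mathcal K$, then $H(S)\subseteq X$.

PROOF OF THE CLAIM. We use induction on the construction of $X$. The only nontrivial case is $X=(A\cap Y)^+$. Factorizing the strings of $S$, we obtain $S'\subseteq W\cap A\cap Y$ with $S^+\subseteq S'^+$. The induction hypothesis gives $G(S')\subseteq H(S')\subseteq Y$. Also $G(S')\subseteq A(S'^\circ)\subseteq A$. Hence $H(S)\subseteq H(S')=G(S')^+\subseteq X$.

By the claim, $A(T)\cap H(T)$ is the least member of the class (3) including $T$. If one of the bases used in its definition is nonempty, we delete the empty intersections $\Sigma^+$ and obtain an expression over $\mathcal G$.

Conversely, suppose that the language of some expression over $\mathcal G$ includes $T$. Following one branch of the expression, we find $S\subseteq W$ such that $T\subseteq S^+$ and a member of $\mathcal G$ includes $S$. Then the basis at $S^\circ$ is nonempty, and it is used in $H(T)$. So if all the bases used are empty, no member includes $T$. All these steps are effective. □

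THEOREM 2.8. *Let $\mathcal L$ be a finite class, $\{\cap,{}^+\}\subseteq O\subseteq\{\cap,\cdot,\Diamond,{}^+\}$ and $\mathcal C=\mathcal L(\infty,O)$.*

(i) *If a nonempty finite set $T$ is included in a member of $\mathcal C$, then it is included in a least one, denoted by $\mathrm{cl}(T)$. If the languages in $\mathcal L$ are recursive, one can decide whether $\mathrm{cl}(T)$ exists and, if so, compute an expression for it.*

(ii) *If a nonempty subclass of $\mathcal C$ has nonempty intersection, then this intersection belongs to $\mathcal C$.*

PROOF. (i) Suppose that $\mathcal C_{n-1}$ has bases at all nonempty finite sets. We obtain bases of $\mathcal G_n$ by the argument of [17], Theorem 2.17. For $\circ\in\{\cdot,\Diamond\}$, consider the finitely many pairs $(T_1,T_2)$ of nonempty sets such that $T\subseteq T_1\circ T_2$ and no string in them is longer than the longest string of $T$. Then $T\subseteq X\circ Y$ if and only if $T_1\subseteq X$ and $T_2\subseteq Y$ for one of these pairs. So the languages $X\circ Y$, with $\circ\in O$ and $X,Y$ in bases at $T_1,T_2$, together with the members of $\mathcal L$ including $T$, form a basis of $\mathcal G_n$ at $T$.

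By induction, Lemma 2.7 applies to every $\mathcal C_n$, and it applies effectively if the members of $\mathcal L$ are recursive. Now use (4).

(ii) Let $L$ be the intersection. By Theorem 2.6, the languages $\mathrm{cl}(T)$ with $\emptyset\ne T\subseteq L$ finite have a maximal member $\mathrm{cl}(T_0)$. For $w\in L$ we have $\mathrm{cl}(T_0\cup\{w\})=\mathrm{cl}(T_0)$, so $L\subseteq\mathrm{cl}(T_0)$. Every member of the subclass includes $T_0$, so $\mathrm{cl}(T_0)\subseteq L$. □

## 3. Long Chains of Languages

In this section, we show that the bound of Theorem 2.6 is attained by $\mathcal U_\Sigma$. We begin with a chain of length $\omega$, and then turn any chain of length $\omega^\gamma$, $\gamma\ge1$, into one of length $\varphi_\gamma(0)$.

### 3.1. Ladders

DEFINITION 3.1. A *ladder of length $\alpha$* in a class consists of members $L_\xi$ $(\xi<\alpha)$ and strings $w_\lambda$ $(\lambda\le\alpha)$ such that
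$$w_\lambda\in L_\xi\iff\xi<\lambda.$$

It is convenient to use larger alphabets and to allow sets of letters as atoms. For a finite alphabet $\Delta$, let $\mathcal V_\Delta$ be the class generated by $\cap$, $\cdot$ and ${}^+$ from the nonempty subsets of $\Delta$. Theorem 2.6 and Theorem 2.8 apply to this class.

LEMMA 3.2. *Let $|\Sigma|\ge2$. If $\mathcal V_\Delta$ has a ladder of length $\alpha$, then so does $\mathcal U_\Sigma$.*

PROOF. Take distinct $a,b\in\Sigma$, and distinct primes $\pi_P$ for the nonempty sets $P\subseteq\Delta$. Define a homomorphism by $h(x)=a^{n_x}b$, where $n_x=\prod_{P\ni x}\pi_P$. Then $h^{-1}((a^{\pi_P})^+b)=P$.

Given an expression for $L\in\mathcal V_\Delta$, replace every atom $P$ by $(a^{\pi_P})^+b$, and let $\hat L\in\mathcal U_\Sigma$ be the result. All strings of such languages end with $b$. A factorization of $h(w)$ into strings ending with $b$ is the image of a factorization of $w$. Hence $h^{-1}(\hat L)=L$ by induction on the expression. The languages $\hat L_\xi$ and the strings $h(w_\lambda)$ form the required ladder. □

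LEMMA 3.3. *For $\Delta=\{x,y,z\}$, the class $\mathcal V_\Delta$ has a ladder of length $\omega$.*

PROOF. Put $C=\{x,z\}$, $D=\{y,z\}$ and
$$A_0=C^+D\,((CD)^3)^+,\qquad A_1=C^+DCD\,((CD)^3)^+.$$
Define a descending sequence by $X_0=\Delta^+$ and $X_{n+1}=(A_{n\bmod2}\cap X_n)^+$. The string $z^{10}$ belongs to $A_0\cap A_1$, and hence to every $X_n$.

Let $S_n=\{j\ge1\mid(xy)^j\in X_n\}$. A factor of $(xy)^j$ belongs to $A_i$ if and only if it is $(xy)^k$ with $k\ge4$ and $k\equiv i+1\pmod3$. So $S_{n+1}$ is the additive semigroup generated by the numbers $k\in S_n$ satisfying these conditions for $i=n\bmod2$. If $S_n$ is cofinite, the generators include two coprime numbers $k$ and $k+3$. Thus every $S_n$ is cofinite.

Put $j_n=\min S_n$. Then $j_0=1$, $j_1=4$, and the residues of $j_1,j_2,\dots$ modulo 3 alternate. Hence $j_0<j_1<\cdots$. The languages $L_n=X_{n+1}$ and the strings $w_n=(xy)^{j_n}$, $w_\omega=z^{10}$ form a ladder. □

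### 3.2. Labelled Spaces

This subsection concerns quasi-orders only. The *width* of a quasi-order $Q$ (cf. [12]) is
$$\mathrm{wd}(Q)=\sup\{\mathrm{wd}(Q_{\perp x})+1\mid x\in Q\},$$
where $Q_{\perp x}$ is the set of elements incomparable with $x$. It is $\infty$ if $Q$ has an infinite antichain. A map $f$ is *order reflecting* if $f(x)\le f(y)$ implies $x\le y$. The following facts come directly from the definition, the first two by induction.

(W1) If there is an order reflecting map from $Q$ to $Q'$, then $\mathrm{wd}(Q)\le\mathrm{wd}(Q')$.

(W2) If $Q_1,Q_2\subseteq Q$ and every element of $Q_1$ is incomparable with every element of $Q_2$, then $\mathrm{wd}(Q)\ge\mathrm{wd}(Q_1)+\mathrm{wd}(Q_2)$.

(W3) If $\mathrm{wd}(Q)\ge\beta+2$, then there are incomparable $x,y\in Q$ such that $Q'=Q_{\perp x}\cap Q_{\perp y}$ has width at least $\beta$.

DEFINITION 3.4. Let $\alpha\ge1$ be an ordinal and $Q$ a quasi-order. An *$(\alpha,Q)$-space* is a nonempty finite set $X$ with a labelling $\ell:X\to Q$ and a symmetric function $d$, called *closeness*, such that
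$$d(x,x)=\infty,\qquad d(x,y)<\alpha\ \ (x\ne y),\qquad d(x,z)\ge\min\{d(x,y),d(y,z)\}.$$
We write $X\le Y$ if there is a map $f:X\to Y$, not necessarily injective, with $\ell(x)\le\ell(f(x))$ and $d(x,y)\le d(f(x),f(y))$ for all $x,y$. The resulting quasi-order is denoted by $\mathrm{Sp}_\alpha(Q)$.

Products below are ordinal products, so that $2(\beta+1)=2\beta+2$, and $2\beta=\beta$ for limit $\beta$.

LEMMA 3.5 (cf. [1]). *If $\beta\ge1$ and $\mathrm{wd}(Q)\ge2\beta$, then $\mathrm{wd}(\mathrm{Sp}_1(Q))\ge2^\beta$.*

PROOF. We use induction on $\beta$. For $\beta=1$, take two one-point spaces with incomparable labels. The limit case follows by continuity. If $\mathrm{wd}(Q)\ge2\beta+2$, take $x,y,Q'$ as in (W3), with $\mathrm{wd}(Q')\ge2\beta$. Adjoining a point labelled $x$ is an order reflecting map from $\mathrm{Sp}_1(Q')$ to $\mathrm{Sp}_1(Q)$, and so is adjoining a point labelled $y$. Their images are mutually incomparable. By (W1) and (W2), the width is at least $2^\beta+2^\beta$. □

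LEMMA 3.6. *For $\alpha,\beta\ge1$, there is an order reflecting map from $\mathrm{Sp}_\beta(\mathrm{Sp}_\alpha(Q))$ to $\mathrm{Sp}_{\beta+\alpha}(Q)$.*

PROOF. Replace each point $x$ by a copy of the space $\ell(x)$. Inside a copy, replace each closeness $q$ by $\beta+q$. Between the copies for distinct $x$ and $y$, use the closeness $d(x,y)$. The result is a $(\beta+\alpha,Q)$-space in which two points lie in the same copy exactly when their closeness is at least $\beta$.

A map witnessing $\le$ between two such spaces therefore sends the copy for each $x$ into a single copy, say that for $f(x)$. Its restriction shows $\ell(x)\le\ell(f(x))$, and clearly $d(x,y)\le d(f(x),f(y))$. □

THEOREM 3.7. *If $\gamma\ge1$ and $\mathrm{wd}(Q)\ge8+2\beta$, then $\mathrm{wd}(\mathrm{Sp}_{\omega^\gamma}(Q))\ge\varphi_\gamma(\beta)$.*

PROOF. We use lexicographic induction on $(\gamma,\beta)$, for all $Q$ at once. Put $V=\mathrm{Sp}_{\omega^\gamma}(Q)$ and $\delta=\mathrm{wd}(V)$. We may assume $\delta<\infty$, and we write $\delta=2\theta$ or $\delta=2\theta+1$. Since $\omega^{\gamma'}+\omega^\gamma=\omega^\gamma$ for $\gamma'<\gamma$, Lemma 3.6 gives
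$$\delta\ge\mathrm{wd}(\mathrm{Sp}_{\omega^{\gamma'}}(V))\qquad(\gamma'<\gamma).\tag{5}$$
If $x,y,Q'$ are as in (W3), the one-point spaces labelled $x$ and $y$ are incomparable with each other and with all spaces labelled in $Q'$. Hence
$$\delta\ge\mathrm{wd}(\mathrm{Sp}_{\omega^\gamma}(Q'))+2.\tag{6}$$

CLAIM: $\theta$ is an $\varepsilon$-number.

PROOF OF THE CLAIM. One-point spaces show that $\delta\ge6$, so $\theta\ge3$. By (5) with $\gamma'=0$ and Lemma 3.5, we have $2\theta+1\ge2^\theta$. Hence $\theta$ is infinite. This argument used only $\mathrm{wd}(Q)\ge6$. Applying it to a set $Q'$ of width at least 6 given by (W3), we obtain $\delta\ge\omega+2$ from (6). So $\theta>\omega$.

Write $\theta=\omega\eta+n$ with $n$ finite. Then
$$\omega\eta+2n+1\ge2^{\omega\eta}\cdot2^n\ge\omega\eta\cdot2^n,$$
which forces $n=0$. Since $2^{\omega\eta}=\omega^\eta$ is a limit ordinal, it follows that $\omega^\eta=\omega\eta$. Here $\eta\ge2$, so $\eta$ must be infinite. Then $\omega\eta=\omega\cdot\omega^\eta$, and cancellation gives $\eta=\omega^\eta=\theta$.

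By the claim, $8+2\theta=\theta\le\delta\le\theta+1$. For $1\le\gamma'<\gamma$, the induction hypothesis for $V$ and (5) give $\varphi_{\gamma'}(\theta)\le\theta+1$. The left hand side is a limit ordinal, so it equals $\theta$. Therefore $\theta$ is a value of $\varphi_\gamma$.

Finally, let $\beta'<\beta$. Take $Q'$ in (W3) of width at least $8+2\beta'$. The induction hypothesis and (6) give $\delta\ge\varphi_\gamma(\beta')+2$, so $\theta>\varphi_\gamma(\beta')$. Consequently $\theta\ge\varphi_\gamma(\beta)$. □

### 3.3. Languages Defined by Spaces

We now encode spaces by strings. A given ladder serves to compare values of closeness, and Kleene plus serves to pass to a subspace.

LEMMA 3.8. *Let $\gamma\ge1$. If $\mathcal V_\Delta$ has a ladder of length $\omega^\gamma$, then $\mathcal V_{\Delta'}$ has a ladder of length $\varphi_\gamma(0)$ for some finite alphabet $\Delta'$.*

PROOF. Put $\alpha=\omega^\gamma$, and let $R_q$ $(q<\alpha)$, $r_\lambda$ $(\lambda\le\alpha)$ be the given ladder. Let $Q=\{1,\dots,8\}$ be an antichain and $V=\mathrm{Sp}_\alpha(Q)$. Add new letters $\#,m,c_1,\dots,c_8$ to $\Delta$ to obtain $\Delta'$, and put
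$$M=\{\#,c_1,\dots,c_8\},\qquad N=\Delta'\setminus\{m\}.$$
Define *point blocks* and *gap blocks* by
$$p_i=\#\,c_i\,m\,c_i\,r_\alpha\,c_i\,m\,c_i\quad(i\in Q),\qquad g_\lambda=\#\,c_1\cdots c_8\,r_\lambda\quad(\lambda\le\alpha).$$
The strings $p_ig_\lambda$ and $g_\lambda p_i$ are called *pairs*. A *code* is a string
$$w=p_{i_0}g_{\lambda_1}p_{i_1}\cdots g_{\lambda_n}p_{i_n},\qquad n\ge0.$$
It defines an $(\alpha+1,Q)$-space $[w]$ on $\{0,\dots,n\}$, with $\ell(j)=i_j$ and $d(j,k)=\min\{\lambda_{j+1},\dots,\lambda_k\}$ for $j<k$. A *segment* of $w$ is a code formed by consecutive blocks of $w$.

If a space has at least two points and least closeness $q$, then $d(x,y)>q$ is an equivalence relation with at least two classes. We call them its *components*. By induction, every $(\alpha+1,Q)$-space is isomorphic to some $[w]$: join codes of its components by the block $g_q$.

Consider the following members of $\mathcal V_{\Delta'}$:
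$$A_i=\#N^+mN^+mN^+\ \cap\ \Delta'^+c_i\,\Delta'^+\quad(i\in Q),$$
$$B_q=\#N^+\,(m\,M^+R_q\,M^+)^+\,m\,N^+\quad(q<\alpha).$$

CLAIM A: Every pair belongs to every $A_i$ and every $B_q$. A code belongs to $A_i$ if and only if it is $p_i$. It belongs to $B_q$ if and only if all its gap blocks $g_\lambda$ satisfy $\lambda>q$.

PROOF OF THE CLAIM A. The first factor of $A_i$ requires exactly two occurrences of $m$, that is, exactly one point block. The second factor is satisfied by $p_i$ and by any string containing a gap block, but not by $p_j$ for $j\ne i$.

In a pair or a code, the string between two consecutive occurrences of $m$ is either $c_ir_\alpha c_i$ or $c_i\#c_1\cdots c_8r_\lambda\#c_j$. The latter occurs exactly when $g_\lambda$ stands between two point blocks. Since $M\cap\Delta=\emptyset$, the former always belongs to $M^+R_qM^+$, and the latter belongs to it if and only if $q<\lambda$. The parts before the first $m$ and after the last $m$ always have the required form.

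For $X\in V$, define $L(X)\in\mathcal V_{\Delta'}$ recursively. If $X$ is one point labelled $i$, put $L(X)=A_i^+$. If $X$ has least closeness $q<\alpha$ and components $X_1,\dots,X_r$, put
$$L(X)=(B_q\cap L(X_1)\cap\cdots\cap L(X_r))^+.$$
By Claim A, every $L(X)$ contains all pairs. Write $X\lhd Y$ if there is a label preserving map $f:X\to Y$ with $d(x,y)<d(f(x),f(y))$ whenever $x\ne y$.

CLAIM B: For a code $w$, we have $w\in L(X)$ if and only if $X\lhd[w]$.

PROOF OF THE CLAIM B. Suppose that $E\subseteq\#\Delta'^+$ contains all pairs. Then $w\in E^+$ if and only if $E$ contains a segment of $w$. Indeed, the parts of $w$ on both sides of a segment are products of pairs. Conversely, $\#$ occurs only at the beginnings of blocks, so a factorization of $w$ over $E$ cuts only between blocks. The first factor which ends with a point block also begins with one, and so it is a segment.

This proves the claim when $X$ is one point. Otherwise, by Claim A and induction, $w\in L(X)$ if and only if $w$ has a segment $v$ whose gap indices all exceed $q$ and which satisfies $X_j\lhd[v]$ for every $j$. Given such a segment, the maps for the components together witness $X\lhd[w]$, because points in different components have closeness $q$. Conversely, given a map witnessing $X\lhd[w]$, take the segment from the leftmost to the rightmost point of its image. These two points have closeness greater than $q$, so this segment is as required.

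CLAIM C: For every $X\in V$, there is a code $w_X$ such that $w_X\notin L(X)$, and $w_X\in L(Y)$ for all $Y\in V$ with $X\not\le Y$.

PROOF OF THE CLAIM C. Let $J$ consist of $\alpha$ and the values $d(x,y)$ for distinct points of $X$. For $q<\alpha$, let $q'$ be the least element of $J$ greater than $q$. For $Y\in V$, let $Y'$ be obtained by replacing every closeness $q<\alpha$ by $q'$. This rounding is monotone, so $Y'$ is an $(\alpha+1,Q)$-space, and $Y\lhd Y'$. For $t\in J$, the inequality $t<q'$ implies $t\le q$. Hence
$$X\lhd Y'\quad\text{implies}\quad X\le Y.\tag{7}$$

Call two spaces equivalent if each is $\le$ the other. For any finite set $J$ of ordinals, the spaces labelled in $Q$ whose distinct points have closeness in $J$ fall into finitely many equivalence classes. This follows by induction on $|J|$. If $J$ is empty, there are eight one-point spaces. Otherwise, split a space by the relation $d(x,y)>\min J$. Its class is determined by the set of classes of the parts.

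We can therefore choose $Y_1,\dots,Y_k\in V$ with $X\not\le Y_j$, such that for every $Y\in V$ with $X\not\le Y$ we have $Y'\le Y_j'$ for some $j$. Here $k\ge1$, since $X$ is not below two differently labelled one-point spaces. Let $w_X$ consist of codes of $Y_1',\dots,Y_k'$ joined by the block $g_0$.

If $X\not\le Y$, then $Y\lhd Y'\le Y_j'$ for some $j$, and so $Y\lhd[w_X]$. On the other hand, points of different $Y_j'$ have closeness 0 in $[w_X]$. A map witnessing $X\lhd[w_X]$ would thus have its image in a single $Y_j'$, contrary to (7). Claim C now follows from Claim B.

A sequence $X_0,X_1,\dots$ in $V$ is *bad* if $X_i\not\le X_j$ for $i<j$. By Claim C, an infinite bad sequence would give $w_{X_i}\in L(X_j)$ for $i<j$ and $w_{X_j}\notin L(X_j)$. This contradicts the finite elasticity of $\mathcal V_{\Delta'}$. So $V$ is a well-quasi-order.

By the theorem of de Jongh&Parikh [10] (see also [12]), a well-quasi-order, taken modulo equivalence, has a linear extension whose order type is the rank of its tree of finite bad sequences. This rank is at least the width, because a sequence of incomparable elements is bad. Put $\kappa=\varphi_\gamma(0)$. By Theorem 3.7, we obtain spaces $X_\xi$ $(\xi<\kappa)$ such that $X_\lambda\not\le X_\xi$ whenever $\xi<\lambda$. Define
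$$w_\lambda=w_{X_\lambda}\ \ (\lambda<\kappa),\qquad w_\kappa=p_1g_\alpha p_2\cdots g_\alpha p_8,\qquad L_\xi=\bigcap_{\eta\le\xi}L(X_\eta).$$
By Claim B, $w_\kappa$ belongs to every $L(X)$. Hence $L_\xi\in\mathcal V_{\Delta'}$ by Theorem 2.8 (ii). By Claim C, $w_\lambda\in L_\xi$ if and only if $\xi<\lambda$. □

THEOREM 3.9. *Let $|\Sigma|\ge2$. Then $\mathcal U_\Sigma$ has a ladder of every length less than $\Gamma_0$, and $e(\mathcal U_\Sigma)=\Gamma_0$.*

PROOF. In the sequence (1), we have $\omega^{\gamma_0}=\omega$, and $\omega^{\gamma_n}=\gamma_n$ for $n\ge1$. By Lemma 3.3 and Lemma 3.8, for each $n$ some $\mathcal V_\Delta$ has a ladder of length $\omega^{\gamma_n}$. By Lemma 3.2, so does $\mathcal U_\Sigma$. Truncation gives all shorter lengths.

For a ladder of length $\alpha$, put $\mathcal L_\lambda=\{L_\xi\mid\xi<\lambda\}$. Then $\mathcal L_\lambda[w_\mu]=\mathcal L_\mu\ne\mathcal L_\lambda$ for $\mu<\lambda\le\alpha$, so $e(\mathcal L_\alpha)\ge\alpha$. Thus $e(\mathcal U_\Sigma)\ge\Gamma_0$, and Theorem 2.6 gives equality. □

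## 4. Inference Machines and Mind Changes

In this section, we determine the mind change complexity of $\mathcal U_\Sigma$. We use the notions of inference in [17]. *Positive data* for a nonempty language enumerate its strings. *Complete data* for a language enumerate all strings, each marked as belonging to it or not. A machine *infers* a class if its hypotheses converge to a correct one on every presentation of every member. It *refutably infers* the class [16] if, in addition, it refutes the class and stops on every presentation of a language outside the class.

DEFINITION 4.1 (cf. [6], [3]). A machine has *mind change bound $\alpha$* if it keeps a counter with the following properties. Its values lie in a recursive well-ordering and are identified with ordinals. It starts at a value at most $\alpha$, never increases, and strictly decreases whenever a hypothesis is replaced by a different one. The *mind change complexity* of a class is the least bound of a machine inferring it.

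### 4.1. Inductive Inference from Positive Data

THEOREM 4.2. *Let $\mathcal L$ be a finite class of recursive subsets of $\Sigma^+$, and let $\{\cap,{}^+\}\subseteq O\subseteq\{\cap,\cdot,\Diamond,{}^+\}$. Then $\mathcal C=\mathcal L(\infty,O)$ is inferable from positive data with mind change bound $\Gamma_0$, using its expressions as hypotheses.*

PROOF. Let $\mathcal T$ be the tree consisting of the empty sequence and all sequences $(w_0,\dots,w_n)$ such that $\mathrm{cl}(\{w_0,\dots,w_n\})$ exists and
$$w_i\notin\mathrm{cl}(\{w_0,\dots,w_{i-1}\})\qquad(1\le i\le n).$$
By Theorem 2.8, $\mathcal T$ is recursive. Each $w_i$ with $i\ge1$ properly shrinks the class $\mathcal C[w_0]\cdots[w_{i-1}]$. So the node $(w_0)$ has rank at most $e(\mathcal C[w_0])<\Gamma_0$, and the root has rank at most $\Gamma_0$.

Give $\mathcal T$ its Kleene–Brouwer ordering. That is, a node comes after its proper extensions, and the subtrees at its children are arranged according to a fixed enumeration of $\Sigma^+$. By induction on $\rho$, the subtree at a node of rank $\rho$ has order type at most $\omega^\rho+1$. Thus we have a recursive well-ordering of type at most $\Gamma_0+1$.

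The machine uses a node of $\mathcal T$ as its counter, starting at the root. It appends the first datum, and afterwards every datum outside its current hypothesis. At the node $(w_0,\dots,w_n)$ its hypothesis is $\mathrm{cl}(\{w_0,\dots,w_n\})$. On positive data for $L\in\mathcal C$, every hypothesis exists and is included in $L$. The last hypothesis contains all data, so it equals $L$. □

### 4.2. Inductive Inference from Complete Data

THEOREM 4.3. *Under the assumptions of Theorem 4.2, suppose that $\emptyset\in\mathcal C$. Then $\mathcal C$ is refutably inferable from complete data with mind change bound $\Gamma_0$.*

PROOF. Run the preceding machine on the positive examples, with hypothesis $\emptyset$ at the root. Refute the class if a required $\mathrm{cl}(T)$ does not exist, or if the current hypothesis contains a negative example seen so far. Neither happens for a target in $\mathcal C$. If neither ever happens, the last hypothesis agrees with all data, so it equals the target, and the target belongs to $\mathcal C$. □

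The next lemma is an accumulation point argument of the kind used by Luo&Schulte [13]. It holds for any hypothesis space, and even for machines that are not effective.

LEMMA 4.4. *Let $|\Sigma|\ge2$. A machine inferring all nonempty members of $\mathcal U_\Sigma$ from complete data cannot have a mind change bound less than $\Gamma_0$.*

PROOF. Let $\beta<\Gamma_0$. Take a ladder of length $\omega^\beta$ by Theorem 3.9, and put
$$C_\lambda=\bigcap_{\xi<\lambda}L_\xi\qquad(0<\lambda\le\omega^\beta).\tag{8}$$
Then $w_\mu\in C_\lambda$ if and only if $\lambda\le\mu$. So these languages are nonempty and strictly descending, and they belong to $\mathcal U_\Sigma$ by Theorem 2.8 (ii). If $\lambda$ is a limit, any finite data consistent with $C_\lambda$ are consistent with $C_\mu$ for all sufficiently large $\mu<\lambda$.

CLAIM: If $\lambda=\omega^\eta\cdot\nu$ with $\nu>0$, then the counter is at least $\eta$ after any finite data consistent with $C_\lambda$.

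PROOF OF THE CLAIM. We use induction on $\eta$. Extend the data, consistently with $C_\lambda$, to a finite sequence $\tau$ after which the hypothesis is correct for $C_\lambda$. Let $\eta'<\eta$. Then $\lambda$ is a limit, and the nonzero ordinals $\omega^{\eta'}\cdot\nu'$ below $\lambda$ are cofinal in it. Choose one of them, $\mu$, such that $C_\mu$ is consistent with $\tau$. Continue with complete data for $C_\mu$ until the machine changes its mind. By the induction hypothesis, the counter is then still at least $\eta'$. So it was greater than $\eta'$ after $\tau$, and hence after the original data.

Taking $\lambda=\omega^\beta$ and no data, we see that the counter starts at $\beta$ or above. Since $\beta<\Gamma_0$ was arbitrary, the lemma follows. □

THEOREM 4.5. *Let $|\Sigma|\ge2$. The mind change complexity of $\mathcal U_\Sigma$ is exactly $\Gamma_0$, both from positive data and from complete data. From complete data, this bound is attained by a machine that refutably infers the class. The same statements hold for the class generated from the letters by $\cap,\cdot,\Diamond$ and ${}^+$.*

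PROOF. The upper bounds are Theorem 4.2 and Theorem 4.3. A machine for positive data can be run on complete data for a nonempty language by ignoring the negative examples. So Lemma 4.4 gives both lower bounds, for $\mathcal U_\Sigma$ and for every class including it. □

### 4.3. Relationships

We first show that the lower bound requires all three operations, even if all singletons are available from the start.

THEOREM 4.6. *Let $O$ be a proper subset of $\{\cap,\cdot,{}^+\}$. The class generated by $O$ from the singletons $\{w\}$, $w\in\Sigma^+$, is inferable from positive data with mind change bound $\omega$.*

PROOF. It suffices to treat the sets $O$ with two elements. From the first datum $w$, we can compute a finite list of all members containing $w$:

- For $O=\{\cap,\cdot\}$, the nonempty members are singletons.
- For $O=\{\cap,{}^+\}$, they are singletons or languages $u^+$, since two strings with a common power are powers of the same string.
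- For $O=\{\cdot,{}^+\}$, a member containing $w$ has an expression with at most $|w|$ occurrences of letters and no plus applied directly to a plus.

The machine lowers its counter to the length of the list. It chooses a minimal language on the list containing the data, and keeps it until it is contradicted. The last choice includes the target, and equals it by minimality. □

Finally, we relate the result to provability. The theory $\mathrm{ATR}_0$ of arithmetical transfinite recursion has proof-theoretic ordinal $\Gamma_0$. In particular, every primitive recursive linear ordering which it proves to be well-ordered has order type less than $\Gamma_0$ ([19], §IX.5).

THEOREM 4.7. *The following statement is true, but not provable in $\mathrm{ATR}_0$: there is no infinite sequence of expressions, built from the letters $a,b$ by intersection, concatenation and Kleene plus, whose languages are strictly ascending.*

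PROOF. The statement is true by Theorem 2.6. Inclusion between such expressions is decided by the usual constructions on finite automata. Hence the finite sequences of expressions with strictly ascending languages form a primitive recursive tree, and the statement says that this tree has no infinite path.

If $\mathrm{ATR}_0$ proved the statement, it would prove that the Kleene–Brouwer ordering of the tree is a well-ordering ([19], Lemma V.1.3). But the chains (8) show that the tree has rank at least $\Gamma_0$. So this ordering has type at least $\Gamma_0$, a contradiction. □
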